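# On the size of formulations that imply the circular-jump inequalities for the diameter constrained minimum spanning tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gouveia, Leitner and Ljubić introduced six families of circular-jump inequalities for the spanning trees of diameter at most $D$ in a complete graph on $n$ nodes. They asked for a compact extended formulation that implies these inequalities. We answer this question for linear formulations and $D\ge4$. The three families defined by partitions of the whole node set are implied by a layered graph formulation of size $O(n^5D)$. All six families are implied by a formulation of size $O(n^{\log\log D+9})$. The doubly logarithmic exponent cannot be avoided: if $n\ge D^{200}$, every linear formulation that implies the cut circular-jump inequalities has size at least $n^{(\log\log D)/18-2}$. Thus the optimal size is $n^{\Theta(\log\log D)}$ for large $D$ and $n\ge D^{200}$, and no polynomial bound holds when $D$ is part of the input.

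**Keywords:** Integer programming, Diameter constrained trees, Extended formulations, Layered graphs

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n$ nodes, with nonnegative edge costs, and let $D$ be an integer. The diameter constrained minimum spanning tree problem (DMSTP) asks for a cheapest spanning tree in which no path has more than $D$ edges. We call such trees *feasible* and write $\mathcal P$ for the convex hull of their incidence vectors. Throughout, $4\le D\le n-2$, $H=\lfloor D/2\rfloor$, and $\log$ denotes the logarithm to base two.

Two kinds of models have been developed for this problem. Extended models select a center of the tree and bound the distance to it, see Gouveia and Magnanti [8] and the layered graph model of Gouveia, Simonetti and Uchoa [9]. Models in the space of edge variables were studied by Gouveia, Leitner and Ljubić [7]. Starting from the jump inequalities of Dahl [3], they obtained six families of circular-jump inequalities. They proved that four of these define facets under mild conditions, and that the same four cut off fractional solutions of the layered graph model.

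These inequalities turned out to be expensive to separate. The authors of [7] therefore asked for a compact reformulation that implies them [7, Section 6, item iii]. They reported that they had not found one even for the basic family. Such a reformulation may be much weaker than $\mathcal P$, so a lower bound on the extension complexity of $\mathcal P$, in the style of [5, 14], would not answer the question.

**Scientific Contribution.** We show that the answer depends on whether the partition behind an inequality covers all nodes. If it does, one layered graph for each possible center is enough. This gives a compact model for the circular-jump inequalities and for their generalized and stretched versions.

If the partition may leave nodes out, no compact linear model exists when $D$ is part of the input. For large $D$ and $n\ge D^{200}$, we determine the required size up to a constant factor in the exponent. The lower bound makes no assumption on the structure, symmetry or coefficients of the model. It remains superpolynomial if the model only has to achieve a fixed positive fraction of what these inequalities gain over the spanning tree constraints.

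We first write the six families in a common form. A *labeling* is a map $\ell:V\to\mathbb Z_p\cup\{\bot\}$ such that $J_c=\ell^{-1}(c)$ is nonempty for every *class* $c\in\mathbb Z_p$. Put $S=\ell^{-1}(\bot)$ and $P=V\setminus S$. Let $d$ be the distance on the cycle $\mathbb Z_p$. For $k\ge1$ define

$$
a^k_{uv}=\begin{cases}k&\text{if }u\in S\text{ or }v\in S,\\ \min\{k,\max\{0,d(\ell(u),\ell(v))-1\}\}&\text{otherwise.}\end{cases}\tag{1}
$$

An edge inside $P$ is thus charged for the number of sets that it skips, up to $k$. The inequalities are

$$
a^k\cdot x\ge k(|S|+1)\qquad\text{for }p=D+k+1,\ 1\le k<D,\tag{2}
$$

$$
a^1\cdot x\ge |S|+\rho(p)\qquad\text{for }p\ge D+2,\tag{3}
$$

where $\rho(p)=\lfloor\frac{p-3}{D-1}\rfloor$ for even $D$ and $\rho(p)=\max\{1,\lfloor\frac{p-5}{D-2}\rfloor\}$ for odd $D$. Their names in [7] are as follows.

| | (2) with $k=1$ | (2) with $k\ge2$ | (3) |
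|---|---|---|---|
| $S=\emptyset$ | circular-jump (cJ) | generalized (gcJ) | stretched (scJ) |
| $S\ne\emptyset$ | cut circular-jump (ccJ) | cut generalized (cgcJ) | cut stretched (cscJ) |

It is shown in [7] that the jump and rounded circuit packing inequalities follow from these and $x(E)=n-1$.

A *formulation* is a set $Q\supseteq\mathcal P$ given as the projection of a polyhedron onto the edge variables. Its *size* is the number of inequalities describing that polyhedron. It *implies* an inequality if the inequality holds on $Q$. The spanning tree constraints can be added to any formulation with $O(n^3)$ further inequalities [12].

**Outline of the Article.** Section 2 gives the compact formulation for $S=\emptyset$, and Section 3 extends it to all labelings. Section 4 proves the lower bound from three lemmas whose proofs are in the appendices. Section 5 lists open questions. The main result, which combines Theorems 3 and 4, is the following.

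**Theorem 1.** *Let $s(n,D)$ be the smallest size of a formulation that implies all six families. If $n\ge D^{200}$, then*

$$
n^{\frac1{18}\log\log D-2}\ \le\ s(n,D)\ \le\ O\!\left(n^{\log\log D+9}\right).
$$

## 2 A Compact Formulation for (Generalized) Circular-Jump Inequalities

We use two standard operations on finitely many polytopes, each having a description of positive size. Their intersection and the convex hull of their union can both be described with size at most the sum of the given sizes. The second fact goes back to Balas [1]; see [4, Section 4] for this form. We write $\chi^F$ for the incidence vector of $F\subseteq E$, and $E(B)$ for the set of edges with both ends in $B$.

### 2.1 Layered Graphs with Fixed Roots

Let $B\subset V$ be a nonempty set of roots. The layered graph has a node $(r,0)$ for each $r\in B$ and copies $(v,1),\dots,(v,H)$ of each $v\notin B$. There is an arc from $(u,h-1)$ to $(v,h)$ whenever both nodes exist and $u\ne v$. As in [9], we give this arc a variable $X^h_{uv}\ge0$ and require

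$$
\sum_{u,h}X^h_{uv}=1\qquad\text{for all }v\notin B,\tag{4}
$$

$$
X[\delta^-(W)]\ge1\tag{5}
$$

for every set $W$ of nodes in layers $1,\dots,H$ that contains all copies of some $v\notin B$. Here $X[\delta^-(W)]$ is the total value of the arcs entering $W$. Let $\mathcal L(B)$ be the polytope of all vectors $x_{uv}=\sum_h(X^h_{uv}+X^h_{vu})$ obtained in this way.

This polytope contains every spanning forest in which each tree has exactly one root and depth at most $H$. Replacing (5) by one unit flow for each $v\notin B$ gives a description of size $O(n^3D)$.

**Lemma 1.** *Fix a labeling, and let $U$ be the set of classes $c$ with $d(c,\ell(r))>H$ for all $r\in B\cap P$. Every $x\in\mathcal L(B)$ satisfies:*

*(a) $a^k\cdot x\ge k|S\setminus B|+\min\{k,|U|\}$;*

*(b) $a^1\cdot x\ge|S\setminus B|+|U'|$ for each $U'\subseteq U$ whose classes have pairwise distance at least $2H-1$.*

*Proof.* By (4), the arcs entering copies of nodes of $S$ contribute exactly $k|S\setminus B|$ to $a^k\cdot x$. To bound the contribution of the other arcs, define for $c\in U$

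$$
W_c=\{(v,h): v\in P\setminus B,\ 1\le h\le H,\ d(\ell(v),c)\le H-h\}.
$$

No node of $J_c$ is a root, so (5) applies to $W_c$. If the arc from $(u,h-1)$ to $(v,h)$ enters $W_c$, then

$$
v\in P,\quad d(\ell(v),c)\le H-h,\quad\text{and either } u\in S\text{ or }d(\ell(u),c)\ge H-h+2.\tag{6}
$$

For $h=1$ the last condition follows from the definition of $U$.

Suppose that $u\in P$ and that (6) holds for some $c$. Then $\Delta=d(\ell(u),\ell(v))\ge2$. Let $c'$ be the class next to $\ell(u)$ on a shortest route to $\ell(v)$. Every $c$ satisfying (6) lies within distance $H-h$ of $\ell(v)$, but not within distance $H-h$ of $c'$. These two intervals differ by a rotation through $\Delta-1$ classes. Hence at most $\Delta-1$ classes satisfy (6).

Now add the inequalities (5) for $\min\{k,|U|\}$ of the sets $W_c$. Each arc is counted at most $a^k_{uv}$ times, which proves (a).

For (b), an arc that enters some $W_c$ has $a^1_{uv}=1$. If it enters both $W_c$ and $W_{c''}$, then $d(c,c'')\le2H-2$. It therefore suffices to add (5) over $c\in U'$. □

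The case of a single root in $P$ will be used twice.

**Lemma 2.** *Suppose that $|B\cap P|=1$. Let $x^0$ be a sum of $|B|-1$ unit vectors of edges having an endpoint in $S$. Then $x^0+\mathcal L(B)$ satisfies the inequalities (2) and (3) associated with the labeling.*

*Proof.* We have $a^k\cdot x^0=k|S\cap B|$. The set $U$ is an interval of $p-2H-1\ge p-D-1$ classes, so Lemma 1(a) gives (2).

Take every $(2H-1)$-th class of $U$, starting with the first. These classes have pairwise distance at least $2H-1$, and their number is

$$
\left\lceil\frac{p-2H-1}{2H-1}\right\rceil=\left\lfloor\frac{p-3}{2H-1}\right\rfloor\ge\rho(p).
$$

Lemma 1(b) gives (3). □

### 2.2 One Layered Graph for Each Center

A *center* is a set $B$ of one node if $D$ is even, and of two nodes if $D$ is odd. For every feasible tree $T$ there is a center $B$ such that $E(B)\subseteq T$ and every node is within $H$ edges of $B$ in $T$. The model of [9] lets all centers share one layered graph. We keep a separate copy for each center, and define

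$$
\mathcal C(B)=\chi^{E(B)}+\mathcal L(B),\qquad Q_1=\operatorname{conv}\bigcup_{B\text{ center}}\mathcal C(B).
$$

**Lemma 3.** *If the center $B$ meets $P$, then $\mathcal C(B)$ satisfies the inequalities (2) and (3) associated with the labeling.*

*Proof.* By Lemma 2 we may assume that $D$ is odd and $B=\{r,r'\}\subseteq P$. Put $\Delta=d(\ell(r),\ell(r'))$. The complement of $U$ is the union of two intervals of $D$ classes each, so

$$
|U|\ge p-D-\min\{\Delta,D\}.
$$

For (2), this gives $|U|\ge k+1-\Delta$. The central edge contributes $\min\{k,\max\{0,\Delta-1\}\}$, and the sum of this term and $\min\{k,|U|\}$ is at least $k$. Lemma 1(a) now applies.

For (3), the set $U$ consists of at most two intervals, and the gaps around them contain at least $D$ classes. We can therefore apply Lemma 1(b) with $|U'|\ge\lceil|U|/(D-2)\rceil$. If $\Delta\le1$, this number is at least $\lfloor\frac{p-4}{D-2}\rfloor\ge\rho(p)$. If $\Delta\ge2$, the central edge contributes one, and

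$$
1+\max\left\{0,\left\lceil\frac{p-2D}{D-2}\right\rceil\right\}=\rho(p).\qquad\square
$$

**Theorem 2.** *The formulation $Q_1$ implies (cJ), (gcJ) and (scJ). Its size is $O(n^4D)$ for even $D$ and $O(n^5D)$ for odd $D$.*

*Proof.* Every feasible tree lies in some $\mathcal C(B)$. If $S=\emptyset$, then Lemma 3 applies to every center. There are $n$ centers for even $D$ and $\binom n2$ for odd $D$. □

## 3 A Formulation for Inequalities on Node Subsets

Lemma 3 does not cover centers contained in $S$. In that case we want to remove one more edge from the tree and introduce a new root in $P$, so that Lemma 2 applies.

The path from the center to a node of $P$ has an edge leading from $S$ to $P$. Bisection, as used by Karchmer and Wigderson [10], finds such an edge in about $\log D$ steps. A search of this kind can be expressed by intersections and convex hulls, following Fiorini, Huynh and Weltge [4], at the cost of a factor $O(n)$ per step.

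We can stop the search much earlier. It is enough to find a node $w\in P$ with an ancestor $u\in S$ whose depth is at least about half that of $w$. We may therefore bisect the logarithm of the depth.

For a center $B$ and nodes $u,w$, put $\mathcal R_0(B,u,w)=[0,1]^E$ if $u=w$ or $w\in B$. Otherwise put

$$
\mathcal R_0(B,u,w)=\chi^{E(B)}+\operatorname{conv}\{\chi^{\{e\}}:e\text{ incident to }u\}+\mathcal L(B\cup\{w\}).
$$

For $s\ge0$ define

$$
\mathcal R_{s+1}(B,u,w)=\operatorname{conv}\bigcup_{v\in V}\big(\mathcal R_s(B,u,v)\cap\mathcal R_s(B,v,w)\big).
$$

Finally, with $s^*=\lceil\log\log D\rceil$, let

$$
Q_2=\operatorname{conv}\bigcup_{B\text{ center}}\Big(\mathcal C(B)\cap\bigcap_{w\in V}\operatorname{conv}\bigcup_{u\in B}\mathcal R_{s^*}(B,u,w)\Big).
$$

**Theorem 3.** *The set $Q_2$ is a formulation of size $O(n^{\log\log D+9})$ that implies all six families.*

*Proof.* We first show that $\mathcal P\subseteq Q_2$. Let $T$ be a feasible tree, rooted at a center $B$ as in Section 2.2. Let $h(v)$ be the distance from $v$ to $B$ in $T$, and put $\varphi(v)=h(v)+2$. We claim that $\chi^T\in\mathcal R_s(B,u,w)$ whenever $u$ is equal to $w$ or is an ancestor of $w$, and $\varphi(w)\le2^{2^s}\varphi(u)$.

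For $s=0$ we may assume $u\ne w$. Delete $E(B)$ and the first edge on the path from $u$ to $w$. Since $h(w)\le2h(u)+2$, each node in the component of $w$ has distance at most

$$
(h(w)-h(u)-1)+(H-h(u)-1)\le H
$$

from $w$. The remaining forest therefore lies in $\mathcal L(B\cup\{w\})$, as required.

For the step from $s$ to $s+1$, choose the node $v$ on the path from $u$ to $w$ with $\varphi(v)=\min\{\varphi(w),2^{2^s}\varphi(u)\}$. The induction hypothesis applies to both $(u,v)$ and $(v,w)$, which proves the claim. As $\varphi(w)/\varphi(u)\le D\le2^{2^{s^*}}$ for all $u,w$, we obtain $\chi^T\in Q_2$.

Next fix one of the inequalities and a center $B$. If $B$ meets $P$, the inequality holds on $\mathcal C(B)$ by Lemma 3. Suppose that $B\subseteq S$. We show by induction that it holds on $\mathcal R_s(B,u,w)$ whenever $u\in S$ and $w\in P$.

For $s=0$ this follows from Lemma 2 with the root set $B\cup\{w\}$. In the induction step, the inequality holds on $\mathcal R_s(B,u,v)$ if $v\in P$, and on $\mathcal R_s(B,v,w)$ if $v\in S$. It thus holds on every intersection in the definition of $\mathcal R_{s+1}(B,u,w)$. Choosing any $w\in P$ in the definition of $Q_2$ now shows that the inequality holds on $Q_2$.

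Finally, $\mathcal R_s$ has size $O((2n)^sn^3D)$. Hence $Q_2$ has size

$$
O\big((2n)^{s^*}n^6D\big)=O\big(n^{\log\log D+7}D\log D\big).\qquad\square
$$

## 4 A Lower Bound for Cut Circular-Jump Inequalities

From now on $p=D+2$. For a spanning tree $T$, let $\kappa(\ell,T)$ be the number of components of the forest on $P$ formed by the edges $e\in T$ with $a^1_e=0$. This forest has $|P|-\kappa(\ell,T)$ edges, so

$$
a^1\cdot\chi^T-|S|=\kappa(\ell,T)-1.\tag{7}
$$

Inequality (ccJ) thus says that $\kappa\ge2$. The spanning tree constraints alone give $a^1\cdot x\ge|S|$, since all edges with coefficient zero lie in $E(P)$. We consider every right hand side between these two.

**Theorem 4.** *Let $n\ge D^{200}$ and $0<\varepsilon\le1$. Suppose that a formulation implies*

$$
a^1\cdot x\ge|S|+\varepsilon\tag{8}
$$

*for all labelings with $p=D+2$ and $S\neq\emptyset$. Then its size is at least $n^{\frac1{18}\log(\varepsilon\log D)-2}$.*

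The proof has three parts. We construct a tree with many labelings, in which the second component cannot be certified by inspecting only a few nodes. We then hide each node of this tree among many leaves. Finally, we show that a small formulation would give such a certificate, up to a small error.

We may assume that $\log(\varepsilon\log D)>36$, since otherwise the claimed bound is at most one. Put

$$
L=\lfloor\log D\rfloor-4,\qquad M=L+1,\qquad t=\left\lfloor\frac{\log(\varepsilon L)-4}3\right\rfloor.
$$

Then

$$
2^{L+2}\le H-1\qquad\text{and}\qquad\varepsilon L\ge2^{3t+4}.\tag{9}
$$

### 4.1 A Skeleton Tree and Its States

Let $Z=\{0,\dots,2^{L+2}-1\}\subset\mathbb Z_p$. For $1\le j\le L$, split $Z$ into consecutive intervals of $2^{j+2}$ classes, called the intervals of *level* $j$. For $g\in Z$, let $I_j(g)$ be the one containing $g$. For an interval $I$ of level $j<L$, let $I^+$ be the interval of level $j+1$ containing it. Put $Z^+=\mathbb Z_p$.

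For $I$ of level $j$ define

$$
o(I)=\min I+2^{j+1}+H+1,\qquad h_j=2^{j+1}-3.
$$

The class $o(I)$ lies opposite the middle of $I$. We have

$$
|o(I)-o(I^+)|=h_{j+1}-h_j\quad(j<L),\qquad d(o(I),c)\le H-1-h_j\quad(c\notin I).\tag{10}
$$

Both sides of the equation equal $2^{j+1}$. For the inequality, write $c\equiv\min I+2^{j+1}+z$ with $2^{j+1}\le z\le p-2^{j+1}$. Since $p\le2H+3$, we get $|z-H-1|\le H+2-2^{j+1}=H-1-h_j$.

The *skeleton* is a tree with root $r$. Its other nodes are called *hubs*. It has three parts.

- The *spine* is a path of $h_L$ hubs hanging from $r$. Let $w_j$ be its hub at depth $h_j$. For $j<L$, the spine hubs at depths $h_j,\dots,h_{j+1}-1$ belong to level $j$. The hub $w_L$ belongs to level $L$.
- For each interval $I$ of level $j$ and each $c\in I^+\setminus I$, the *branch* $(j,I,c)$ is a path of $H-1-h_j$ hubs hanging from $w_j$. Its hubs carry fixed *nominal classes*. Starting from $o(I)$, these classes move by at most one per step and end at $c$. This is possible by (10).
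- There are $M$ *spares*. Each is a path of $|Z|$ hubs hanging from $r$, with nominal classes $0,1,\dots,|Z|-1$.

All hubs have depth at most $H-1$. We number them $1,\dots,N$, where $p\le N\le H(1+Lp+M)\le D^3$.

A *state* $\omega$ first specifies a class $g\in Z$, a set of active levels containing $L$, a set $Y$ of active spares, and a spare $b\in Y$. These data label the hubs as follows.

- A spine hub of an active level receives the class obtained by assigning $o(I_j(g))$ to $w_j$ for every $j$ and interpolating in unit steps. This is possible by (10). All these classes lie in $Z+H+1$, which is disjoint from $Z$.
- The hubs of a branch $(j,I,c)$ receive their nominal classes if $j$ is active and $I=I_j(g)$.
- The hubs of the active spares receive their nominal classes.
- The root and all remaining hubs receive $\bot$.

Adjacent hubs that both receive classes have classes at distance at most one. The number of components in the sense of (7) is therefore

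$$
\kappa(\omega)=|Y|+\text{the number of maximal runs of consecutive active levels}\ \le\ 2M.\tag{11}
$$

A state also specifies a *host* for each class $c$, which is a hub labeled $c$. If $c\notin I_1(g)$, there is a unique $j$ with $c\in I_j(g)^+\setminus I_j(g)$. The last hub of the branch $(j,I_j(g),c)$ is then the *natural host* of $c$. It is *available* if $j$ is active. Each $c\in Z$ uses either an available natural host or its *spare host*, which is the hub of nominal class $c$ on the spare $b$. Each $c\notin Z$ uses its natural host, which is the same in all states.

Let $O_i=\mathbb Z_p\setminus Z$ if $i$ is a spine hub. For any other hub $i$, let $O_i$ consist of its nominal class. The *view* $\zeta_i(\omega)$ consists of the label of $i$ and the hosts of the classes in $O_i$. Write $\zeta(\omega)=(\zeta_1(\omega),\dots,\zeta_N(\omega))$.

A function of $(\zeta_1,\dots,\zeta_N)$ is a *conical $t$-junta* if it is a sum of nonnegative functions, each depending on at most $t$ coordinates. The next lemma separates the slack of (8) from all such functions.

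**Lemma 4.** *There are real weights $\psi(\omega)$ on the states such that:*

*(a) $\sum_\omega|\psi(\omega)|\le4$;*

*(b) $\sum_\omega\psi(\omega)(\kappa(\omega)-1-\varepsilon)\le-\varepsilon/2$;*

*(c) $\sum_\omega\psi(\omega)J(\zeta(\omega))\ge0$ for every conical $t$-junta $J$.*

*Proof.* See Appendix 1. □

### 4.2 Encoding a State by a Tree and a Labeling

Let $m$ be the largest multiple of $N$ with $Nm^2<n$. Then $m\ge\frac12\sqrt{n/N}\ge2N^2$. Identify $r$ with a node of $V$, and choose disjoint sets $V_1,\dots,V_N\subset V\setminus\{r\}$, each consisting of $m$ *rows* of $m$ nodes.

The *tree data* $y_i$ of hub $i$ consist of a node $v_i\in V_i$ and a map $\tau_i:V_i\to\{1,\dots,N\}$ that takes each value exactly $m/N$ times in each row. The data $y=(y_1,\dots,y_N)$ define a spanning tree $T(y)$:

- The nodes $r,v_1,\dots,v_N$ form a copy of the skeleton.
- Each $v\in V_i\setminus\{v_i\}$ is a leaf attached to $v_{\tau_i(v)}$.
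- All other nodes are leaves attached to $r$.

This tree has depth at most $H$, so it is feasible.

The *label data* $\xi_i$ consist of one injective map from $O_i$ into each row of $V_i$. The data $\xi=(\xi_1,\dots,\xi_N)$ define a labeling $\ell(\xi)$ in which every image of a class $c$ receives the label $c$, and all other nodes receive $\bot$. Each class belongs to some $O_i$, and $r\in S$. Hence every $\xi$ defines an inequality (8).

For each view $\zeta_i$ we define a distribution $\mu_i^{\zeta_i}$ on pairs $(\xi_i,y_i)$. Choose $y_i$ uniformly. Then, independently for each row and each $c\in O_i$, choose the image of $c$ as follows.

- If the row contains $v_i$ and the view gives hub $i$ the label $c$, choose $v_i$.
- Otherwise choose uniformly among the nodes $v\ne v_i$ of the row for which $\tau_i(v)$ is the host of $c$.

Distinct classes have distinct hosts, so the resulting maps are injective. Put $\mu^\zeta=\bigotimes_i\mu_i^{\zeta_i}$.

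On the support of $\mu^{\zeta(\omega)}$, the node $v_i$ has the label of hub $i$. Every other node of $P$ is a leaf attached to a node of its own class. Therefore

$$
\kappa(\ell(\xi),T(y))=\kappa(\omega).\tag{12}
$$

Neither $\xi$ nor $y$ alone reveals the state, and the two are only weakly correlated. A distribution on pairs has *correlation at most $\sigma$* if $|\mathbb E[f(\xi_i)f'(y_i)]|\le\sigma\|f\|\|f'\|$ for all functions $f,f'$ of mean zero. The norms are the $L^2$ norms of the marginal distributions.

**Lemma 5.** *Both marginals of $\mu_i^{\zeta_i}$ are uniform, and its correlation is at most $2N/\sqrt m$.*

*Proof.* See Appendix 2. □

### 4.3 From Formulations to Conical Juntas

The use of conical juntas to bound the size of linear programs is due to Chan et al. [2]. Göös et al. [6] and Kothari et al. [11] approximate rectangles by conical juntas when every pair of inputs encodes the output of a fixed function, such as the inner product. In our construction only a very small fraction of the pairs $(\xi,y)$ encode a state. We adapt their decomposition to this setting.

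**Lemma 6.** *For $1\le i\le N$, let $(\mu_i^{\zeta_i})_{\zeta_i}$ be a finite family of distributions on a product of two finite sets. Suppose that all of them have uniform marginals and correlation at most $\sigma$. Let $\lambda>1$, let $t\ge0$ be an integer, and put*

$$
\eta=(1+\sigma\lambda)^N-1,\qquad K=3+2(t+1)\ln\lambda.
$$

*For all functions $\alpha(\xi)$ and $\beta(y)$ with values in $[0,1]$, there is a conical $t$-junta $J$ such that, for every $\zeta$,*

$$
(1-\eta)J(\zeta)\le\mathbb E_{\mu^\zeta}[\alpha\beta]\le(1+\eta)J(\zeta)+(K/\lambda)^{t+1}.
$$

*Proof.* See Appendix 3. □

*Proof of Theorem 4.* Suppose that the formulation has $R$ inequalities. We use the factorization argument of Yannakakis [15]. By Farkas' lemma, the slack of each inequality (8) is a nonnegative combination of the constant one and the slacks of these $R$ inequalities. Fix a point of the extended polyhedron above each tree $T(y)$. By (7),

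$$
\kappa(\ell(\xi),T(y))-1-\varepsilon=n\sum_{j=0}^R\alpha_j(\xi)\beta_j(y)\qquad\text{for all }\xi,y,\tag{13}
$$

with nonnegative functions $\alpha_j,\beta_j$. The left hand side is at most $n$, so $\max\alpha_j\cdot\max\beta_j\le1$. After rescaling, we may assume that all these functions take values in $[0,1]$.

Apply Lemma 6 with $\lambda=n^{1/5}$ and $\sigma=2N/\sqrt m\le3N^{5/4}n^{-1/4}$. Using $N\le D^3$, $n\ge D^{200}$ and $\varepsilon\ge1/L$, we obtain

$$
\eta\le2N\sigma\lambda\le6D^{-3}\le\frac{\varepsilon}{64M},\qquad K\le n^{1/30}.
$$

Put $\Phi(\omega)=\kappa(\omega)-1-\varepsilon$. Take expectations in (13) under $\mu^{\zeta(\omega)}$ and use (12). Summing the juntas from Lemma 6 gives a conical $t$-junta $J$ with

$$
(1-\eta)J(\zeta(\omega))\le\Phi(\omega)\le(1+\eta)J(\zeta(\omega))+\Gamma,\qquad\Gamma=(R+1)\,n^{1-(t+1)/6}.
$$

By (11), $J(\zeta(\omega))\le2\Phi(\omega)\le4M$. Hence $|\Phi(\omega)-J(\zeta(\omega))|\le\varepsilon/16+\Gamma$ for every state. Lemma 4 now yields

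$$
-\frac\varepsilon2\ \ge\ \sum_\omega\psi(\omega)\Phi(\omega)\ \ge\ -4\Big(\frac\varepsilon{16}+\Gamma\Big),
$$

so $\Gamma\ge\varepsilon/16$.

Since $L\ge\frac12\log D$, we have $t+1\ge(\log(\varepsilon\log D)-5)/3$. It follows that

$$
R+1\ \ge\ \frac\varepsilon{16}\,n^{\frac1{18}\log(\varepsilon\log D)-\frac{23}{18}}\ \ge\ 2n^{\frac1{18}\log(\varepsilon\log D)-2}.
$$

The last power of $n$ is at least one, which proves the theorem. □

Taking $D=\lfloor n^{1/200}\rfloor$ gives a lower bound of $n^{\Omega(\log\log n)}$ for every fixed $\varepsilon>0$. Also, all trees in the proof have depth at most $H$ from the same node $r$. Theorem 4 therefore remains true for relaxations that only have to contain the spanning trees with root $r$ and hop limit $H$.

## 5 Conclusions

We have answered the question of [7] on compact linear reformulations. The circular-jump inequalities, including their generalized and stretched versions, follow from layered graph cuts once each center has its own layered graph. Their versions on node subsets are implied by a formulation of polynomial size for each fixed $D$. The degree of this polynomial must grow, and its order of growth is exactly $\log\log D$.

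The lower bound is asymptotic. With our constants it says nothing about the values of $D$ used in computations.

Several questions remain: i) What is the constant in front of $\log\log D$ in the optimal exponent, and what is the optimal size when $D$ is close to $n$? ii) Is there a compact semidefinite formulation that implies (ccJ)? Our lower bound concerns linear formulations only. iii) Can the formulation of Theorem 2 be made small enough to be useful in practice?

## Appendix 1: Weights on the States

### Proof of Lemma 4

The weights consist of a signed part $\psi_0$ and a small multiple of a probability distribution $\psi_1$. The proof has four steps:

- Step 1: construct the weights and prove (a) and (b).
- Step 2: reduce (c) to the nonnegativity of certain events.
- Step 3: bound $\psi_1$ from below on these events.
- Step 4: show that this compensates for the negative weight of $\psi_0$.

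**Step 1:** To define $\psi_0$, choose $g\in Z$ and $j^*\in\{1,\dots,L\}$ independently and uniformly. The active levels are $j^*,\dots,L$. Classes in $I_{j^*}(g)$ use their spare hosts. All other classes use their natural hosts, which are available. Multiply the probability of $(g,j^*)$ by the following weight of $(Y,b)$:

$$
\frac2M\ \text{ if }|Y|=1,\qquad-\frac1{ML}\ \text{ if }|Y|=2,\qquad0\ \text{ otherwise}.
$$

The pairs $(Y,b)$ with $|Y|=1$ have total weight $2$. Those with $|Y|=2$ have total weight $-1$, because $L=M-1$. In these states $\kappa-1=|Y|$, so

$$
\sum_\omega\psi_0(\omega)(\kappa(\omega)-1-\varepsilon)=2(1-\varepsilon)-(2-\varepsilon)=-\varepsilon.
$$

To define $\psi_1$, make the following choices independently. Choose $g$ and $b$ uniformly. Activate each level other than $L$, and each spare other than $b$, with probability $1/2$. Toss a fair coin for each $c\in Z$. The class uses its natural host if the coin shows heads and that host exists and is available. Otherwise it uses its spare host.

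Put

$$
\psi=\psi_0+\frac\varepsilon{4M}\psi_1.
$$

Then (a) is immediate, and (b) follows from (11).

**Step 2:** The *status* of a level $j$ is "inactive" if it is inactive, and is the interval $I_j(g)$ otherwise. The status of a spare says whether it belongs to $Y$.

The view of any hub is determined by one status and by the host of at most one class of $Z$. For a spine hub of level $j$, this holds because $I_j(g)$ determines the larger intervals containing $g$, and because the hosts of classes outside $Z$ are fixed.

It therefore suffices to show that $\psi(\pi)\ge0$ for each event $\pi$ that prescribes at most $t$ statuses and the hosts of at most $t$ classes of $Z$. We may assume that $\pi$ contains a state in the support of $\psi_0$. In particular, its prescriptions are consistent.

Say that $\pi$ *mentions* a level $j$ if it prescribes that $j$ is active, or prescribes a host on a branch of level $j$. In either case it determines $I_j(g)$. We regard level $L$ as always mentioned. Let $j_0$ be the smallest mentioned level, let $I^*$ be its prescribed interval, and put

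$$
\gamma=|I^*|/|Z|=2^{j_0-L}.
$$

Every $g\in I^*$ agrees with all the prescribed intervals.

We call $\pi$ of *type A* if it prescribes no spare host, and of *type B* otherwise. An event of type B determines $b$.

**Step 3:** Consider $\psi_1$, and require $g\in I^*$. For type A, also require that $b$ is a spare whose status is not prescribed. This has probability at least $1-t/M\ge1/2$. For type B, require that $b$ has its prescribed value, which has probability $1/M$.

The event $\pi$ is then ensured by the outcomes of at most $3t$ fair coins. At most $t$ are needed for the prescribed statuses, at most $t$ to activate the levels of the prescribed natural hosts, and at most $t$ to select the kinds of hosts. By (9), $\varepsilon2^{-3t}\ge16/L$. Hence

$$
\frac\varepsilon{4M}\psi_1(\pi)\ \ge\ \begin{cases}\dfrac{2\gamma}{ML}&\text{for type A},\\[3mm]\dfrac{4\gamma}{M^2L}\ge\dfrac{2\gamma}{ML^2}&\text{for type B}.\end{cases}\tag{14}
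$$

**Step 4:** Under $\psi_0$, the event $\pi$ imposes separate conditions on $(g,j^*)$ and on $(Y,b)$. Thus $\psi_0(\pi)$ is the probability of the first condition multiplied by the total weight of the pairs satisfying the second. The first condition requires $g\in I^*$ and $j^*\le j_0$.

*Type A.* The first factor is at most $\gamma$. There is no condition on $b$, so each singleton $Y$ has weight $2/M$ and each two-element set $Y$ has weight $-2/(ML)$.

- If no spare is prescribed to be active and $z$ spares are unrestricted, the second factor is $2z/M-z(z-1)/(ML)\ge0$.
- If exactly one is prescribed to be active, it is at least $2/M-L\cdot2/(ML)=0$.
- If at least two are prescribed to be active, at most one set of nonzero weight is compatible with $\pi$.

In all cases, $\psi_0(\pi)\ge-2\gamma/(ML)$.

*Type B.* Let $c$ be a class with a prescribed spare host. The first condition requires $c\in I_{j^*}(g)$. For a given $j^*$ this has probability $2^{j^*-L}$. The first factor is therefore at most

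$$
\frac1L\sum_{j^*\le j_0}2^{j^*-L}\le\frac{2\gamma}L.
$$

The spare $b$ is fixed. If $Y=\{b\}$ is compatible with $\pi$, the second factor is at least $2/M-L/(ML)>0$. Otherwise $\pi$ prescribes another spare to be active. At most one pair of nonzero weight is then compatible, and the second factor is at least $-1/(ML)$. Thus $\psi_0(\pi)\ge-2\gamma/(ML^2)$.

For both types, (14) gives $\psi(\pi)\ge0$. □

## Appendix 2: Correlation of Trees and Labelings

Here and in Appendix 3 we use the Efron–Stein decomposition; see [13] for its use with correlated distributions. On a product of finite sets with the uniform distribution, every function is an orthogonal sum $f=\sum_Af_A$. The component $f_A$ depends only on the coordinates in $A$ and has mean zero in each of them. The space of these components is the tensor product of the spaces of mean-zero functions of the coordinates in $A$. Operator norms multiply under tensor products.

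### Proof of Lemma 5

The distribution is invariant under permutations of the nodes within each row. These permutations act transitively on the label data, so $\xi_i$ is uniform. The tree data are uniform by definition.

Let $f$ have mean zero, and draw $\xi_i,\xi_i'$ independently given $y_i$. By the Cauchy–Schwarz inequality, it suffices to prove

$$
\big\|\mathbb E[f\mid y_i]\big\|^2=\mathbb E[f(\xi_i)f(\xi_i')]\le\frac{4N^2}m\|f\|^2.
$$

Condition on the row $q^*$ that contains $v_i$. The pairs of injective maps in different rows are then independent, and each has uniform marginals. Let $\Pi_q$ be the transition matrix from the map of $\xi_i$ to that of $\xi_i'$ in row $q$. It is doubly stochastic. Hence it has norm at most one, and it preserves both constants and functions of mean zero.

Let $q\ne q^*$. The images of the two maps intersect only if both choose the same node for the same class. This happens with probability $\theta\le|O_i|N/m\le N^2/m$. By symmetry, conditional on disjointness the pair is uniform among all pairs with disjoint images.

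For two independent uniform injective maps, the images intersect with probability $\theta'\le|O_i|^2/m\le N^2/m$. The distribution conditional on disjointness is the same as before. Let $\Pi$ be the transition matrix of this independent pair. We can write

$$
\Pi_q=(1-\theta)\Lambda_0+\theta\Lambda_1,\qquad\Pi=(1-\theta')\Lambda_0+\theta'\Lambda_2,
$$

where $\Lambda_0,\Lambda_1,\Lambda_2$ are doubly stochastic, again by symmetry. Therefore

$$
\|\Pi_q-\Pi\|\le|\theta-\theta'|+\theta+\theta'\le2N^2/m.
$$

Since $\Pi$ annihilates functions of mean zero, $\Pi_q$ has norm at most $2N^2/m\le1$ on them.

Decompose $f$ with respect to the rows. Every nonempty set of rows other than $\{q^*\}$ contains a row $q\ne q^*$. Thus

$$
\mathbb E[f(\xi_i)f(\xi_i')\mid q^*]\le\|f_{\{q^*\}}\|^2+\frac{2N^2}m\|f\|^2.
$$

Averaging over the $m$ equally likely values of $q^*$ gives at most $(1+2N^2)\|f\|^2/m$, as required. □

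## Appendix 3: Approximation by Conical Juntas

### Proof of Lemma 6

Call $\alpha$ *spread* if

$$
\mathbb E[\alpha\mid\xi_A=z]\le\lambda^{|A|}\,\mathbb E\alpha
$$

for every nonempty set $A$ of coordinates and every value $z$. Use the same definition for $\beta$. Expectations without a subscript refer to the uniform distribution. Put $\theta=\lambda^{-(t+1)}$, so that $K=1+2(1+\ln(1/\theta))$. The proof has three steps:

- Step 1: for spread functions, $\mathbb E_{\mu^\zeta}[\alpha\beta]$ is almost independent of $\zeta$.
- Step 2: every function splits into a spread or small part and parts with fixed coordinates.
- Step 3: apply induction to the parts with fixed coordinates.

**Step 1:** Let $\alpha$ and $\beta$ be spread. Their Efron–Stein components satisfy

$$
\|\alpha_A\|^2\le\big\|\mathbb E[\alpha\mid\xi_A]\big\|^2\le\lambda^{|A|}(\mathbb E\alpha)^2,
$$

and likewise for $\beta$.

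Because $\mu^\zeta$ is a product over coordinates with uniform marginals, $\mathbb E_{\mu^\zeta}[\alpha_A\beta_{A'}]=0$ for $A\ne A'$. The correlation bound gives $|\mathbb E_{\mu^\zeta}[\alpha_A\beta_A]|\le\sigma^{|A|}\|\alpha_A\|\|\beta_A\|$. Summing over $A\ne\emptyset$ yields

$$
\big|\mathbb E_{\mu^\zeta}[\alpha\beta]-\mathbb E\alpha\,\mathbb E\beta\big|\le\eta\,\mathbb E\alpha\,\mathbb E\beta.\tag{15}
$$

This also holds, with the same $\eta$, for functions on any subset of the coordinates.

**Step 2:** Start with $\alpha^{(0)}=\alpha$. As long as $\alpha^{(j)}$ has mean at least $\theta$ and is not spread, choose $A_j,z_j$ that violate the definition. Put

$$
\bar\alpha_j=\alpha^{(j)}\cdot\mathbf 1[\xi_{A_j}=z_j],\qquad\alpha^{(j+1)}=\alpha^{(j)}-\bar\alpha_j,\qquad q_j=\Pr[\xi_{A_j}=z_j].
$$

The support shrinks in each step, so the process stops. We obtain $\alpha=\alpha^*+\sum_j\bar\alpha_j$, where $\alpha^*$ is spread or has mean less than $\theta$. All these functions take values in $[0,1]$.

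By the choice of $A_j$ and $z_j$,

$$
\lambda^{|A_j|}q_j\le1-\frac{\mathbb E\alpha^{(j+1)}}{\mathbb E\alpha^{(j)}}.
$$

Bound the right hand side by one in the last step, and by $\ln(\mathbb E\alpha^{(j)}/\mathbb E\alpha^{(j+1)})$ in all earlier steps. The logarithms telescope, and we get

$$
\sum_j\lambda^{|A_j|}q_j\le1+\ln(1/\theta)=\frac{K-1}2.\tag{16}
$$

Decompose $\beta=\beta^*+\sum_j\bar\beta_j$ in the same way. Neither decomposition depends on $\zeta$.

**Step 3:** Keep $\theta$, $K$ and $\eta$ fixed. We prove the following by induction on $s=0,\dots,t$. For functions $\alpha,\beta$ with values in $[0,1]$ on any subset of the coordinates, the assertion of the lemma holds with a conical $s$-junta and additive error $(K/\lambda)^{s+1}$.

Write

$$
\alpha\beta=\alpha^*\beta^*+\sum_j\bar\alpha_j\beta+\sum_j\alpha^*\bar\beta_j.
$$

If $\alpha^*$ and $\beta^*$ are both spread, (15) approximates the expectation of the first term by a nonnegative constant. Otherwise this expectation is at most $\theta$, since the marginals are uniform, and we include it in the additive error.

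Consider a term $\bar\alpha_j\beta$, and put $A=A_j$. If $|A|>s$, include its expectation, which is at most $q_j$, in the additive error. This covers every such term when $s=0$.

If $|A|\le s$, condition on the coordinates in $A$:

$$
\mathbb E_{\mu^\zeta}[\bar\alpha_j\beta]=\sum_{y_A}\mu^{\zeta_A}(z_j,y_A)\;\mathbb E_{\mu^{\zeta_{\bar A}}}\big[\bar\alpha_j(z_j,\cdot)\,\beta(y_A,\cdot)\big].
$$

Here $\bar A$ is the set of remaining coordinates. The weights $\mu^{\zeta_A}(z_j,y_A)$ are nonnegative functions of $\zeta_A$, and their sum over $y_A$ is $q_j$. Apply the induction hypothesis with $s-|A|$ to each expectation on the right. Multiplying the resulting juntas by the weights gives a conical $s$-junta, with the same relative error and with additive error at most $q_j(K/\lambda)^{s-|A|+1}$.

In both cases the additive error of this term is at most $q_j\lambda^{|A|}K^s\lambda^{-(s+1)}$. The terms $\alpha^*\bar\beta_j$ are treated symmetrically. By (16), the total additive error is at most

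$$
\theta+(K-1)K^s\lambda^{-(s+1)}\le(K/\lambda)^{s+1}.
$$

All terms included in this error are nonnegative, so the lower estimate holds as well. The case $s=t$ proves the lemma. □
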